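\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SH}{\mathcal{SH}}
\newcommand{\ged}{\mathrm{GED}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Approximation Ratios of the Schur-Horn Relaxation\\ for Edit Distance to Triangular and Lattice Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur-Horn relaxation of Candogan and Chandrasekaran is a tractable lower bound on graph edit distance. For certain graphs with few eigenvalues, it is exact when every vertex meets few edits. We ask how far off it can be when the edits are unrestricted. We answer this question up to absolute constants for triangular graphs and square lattice graphs, apart from finitely many small cases. The second graph is an arbitrary graph on the same number $n$ of vertices, edits are edge insertions and deletions, and the relaxation is supplemented by the number of edges. For triangular graphs the worst-case ratio of the edit distance to the bound is of order $n^{1/2}$, and it drops to a constant once edge weights are confined to $[0,1]$. For lattice graphs the ratio is of order $n^{3/8}$, with or without the weight bounds. This exponent comes from equiangular lines, and $O(n^4)$ further linear inequalities bring the ratio down to a constant. The upper bounds rest on a procedure that rounds any feasible point of the relaxation to the line graph of a multigraph.
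\end{abstract}

\section{Introduction}

The edit distance $\ged(\G,\G')$ between two unlabeled simple graphs on $n$ vertices is the least number of edge insertions and deletions after which they are isomorphic. Computing it is NP-hard even for very restricted classes of graphs \cite{GRW}. Any matching of the vertices gives an upper bound, while a lower bound must rule out all matchings at once.

Candogan and Chandrasekaran \cite{CC} obtained lower bounds by replacing the adjacency matrices of $\G$ with a convex set that contains them. Their main example uses only the spectrum of $\G$. For triangular graphs and square lattice graphs, among other families, they proved that this bound is exact when each vertex meets at most a small multiple of $\sqrt n$ edits. Their experiments with random edits, which include a triangular graph, suggest that the bound remains a sizable fraction of the number of edits long after exactness is lost.

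This raises a question that exactness theorems do not address: \emph{for the graphs to which the relaxation is best suited, does it approximate the edit distance to every other graph?} We are not aware of earlier work on it. The additive $\epsilon n^2$ approximation of \cite{AFK} is too coarse here, as these graphs have $O(n^{3/2})$ edges. The optimal transport relaxation of \cite{BGG} is always within a factor of two of the edit distance, but it is not a convex program of the kind considered here.

\subsection{Our Setting}

Let $A,B\in\mathbb{S}^n$ be adjacency matrices of $\G,\G'$. Let $\C\subset\mathbb{S}^n$ be a closed convex set that contains $A$ and is preserved by relabeling the vertices; such sets are called \emph{invariant} \cite{CPW}. The lower bound of \cite{CC} is
\begin{equation}\tag{$P$}\label{P}
\ged_{LB}(\G,\G';\C)=\min_{X\in\C}\ \tfrac12\norm{X-B}_1 .
\end{equation}

\begin{definition}
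The \emph{gap} of $\C$ at $\G$ is
\[
\gap(\G;\C)=\max_{\G'}\ \frac{\ged(\G,\G')}{\ged_{LB}(\G,\G';\C)}\in[1,\infty],
\]
where $\G'$ ranges over the graphs on $n$ vertices that are not isomorphic to $\G$.
\end{definition}

The \emph{Schur-Horn orbitope} $\SH(\G)$ is the convex hull of the symmetric matrices with the same spectrum as $A$. It contains the zero matrix, so by itself it has infinite gap whenever $\G$ has an edge. We remove this obstruction by recording the number of edges, and we consider the resulting set with and without the loopless and edge weight constraints of \cite{CC}:
\begin{align*}
\C_0&=\{X\in\SH(\G)\ :\ \one^TX\one=\one^TA\one\},\\
\C_1&=\{X\in\C_0\ :\ X_{uu}=0\text{ and }0\le X_{uv}\le1\text{ for all }u,v\}.
\end{align*}
A \emph{diamond} is $K_4$ with one edge removed. If $\G$ has no induced diamond, then $A$ also lies in
\[
\C_2=\{X\in\C_1\ :\ X_{uv}+X_{uw}+X_{vw}+X_{uz}+X_{vz}-X_{wz}\le4\text{ for all distinct }u,v,w,z\}.
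\]
All three sets are invariant and have semidefinite descriptions of polynomial size.

\subsection{Spectral Characterizations and Stability}

The gaps of $\C_0$ and $\C_1$ can be finite only if $\G$ is determined by its spectrum. Two classical families with this property are the \emph{triangular graph} $T_k$ for $k\ne8$, which is the line graph of $K_k$, and the \emph{lattice graph} $H(2,s)$ for $s\ne4$, which is the line graph of $K_{s,s}$. These characterizations are due to Connor, Shrikhande, Chang and Hoffman; see \cite{Hoffman,Shrikhande} and the survey \cite{vDH}. Bounding the gap amounts to proving a stable version of them.

We borrow from two lines of work. Recovering a geometry from the large cliques of a strongly regular graph is the method of Bose \cite{Bose}, and equivalence classes of large cliques appear in the structure theory of graphs with bounded least eigenvalue \cite{KKY}. Those results impose exact conditions on the graph. We know only that $B$ is near a real matrix that satisfies such conditions, and we need errors that are linear in this distance.

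The second line concerns dense graphs with small second eigenvalue. Balla \cite{Balla} related them to equiangular lines, and entrywise powers of positive semidefinite matrices are a main tool in their study \cite{Balla,RST,Zhang}. R\"aty, Sudakov and Tomon \cite{RST} conjectured that a graph on $p$ vertices that is $\epsilon p^2$ edits from every Tur\'an graph has positive discrepancy at least $c_\epsilon p^{5/4}$. They observed that de Caen's equiangular lines \cite{deCaen} would make this sharp. Xu and Zhou \cite{XZ} proved the conjecture; see also \cite{JTY,Yip}. Our Lemma~\ref{LemBipartite} is a statement of this type at density $1/2$. We need it for multigraphs and at every distance, so we prove it directly.

\subsection{Our Contributions}

In Section~\ref{SecResults} we determine the following gaps up to absolute constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
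\begin{tabular}{|l|c|c|c|}
\hline
 & $\C_0$ & $\C_1$ & $\C_2$\\ \hline
Triangular graph $T_k$, $k\ge9$ & $n^{1/2}$ & $1$ & not applicable\\ \hline
Lattice graph $H(2,s)$, $s\ge5$ & $n^{3/8}$ & $n^{3/8}$ & $1$\\ \hline
\end{tabular}
\end{center}
The two families receive exactness guarantees of the same order in \cite{CC}, yet their worst cases differ. The weight bounds, which play no part in the exactness theory of \cite{CC}, remove the entire polynomial loss for triangular graphs. For lattice graphs they gain at most a constant factor, and the stability number and maximum cut constraints of \cite{CC} add nothing to them.

The proofs are in Section~\ref{SecProofs}. We show that if \eqref{P} has a small value, then $\G'$ is close to the line graph of a nearly regular multigraph, which we call a root. For triangular graphs the root only has to be simple, and the weight bounds enforce this. For lattice graphs it has to be bipartite, which the relaxation detects only through its eigenvalues.

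\paragraph{Notation} We write $\one$ and $J$ for the all-ones vector and matrix, $X_u$ for row $u$ of $X$, and $\circ$ for the entrywise product. The norm $\norm{\cdot}_1$ is entrywise and $\norm{\cdot}_F$ is the Frobenius norm. The neighborhood of $u$ in $\G'$ is $\Gamma(u)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Worst-Case Guarantees for the Schur-Horn Orbitope Constraint}\label{SecResults}

We treat the two families together. In both, $\G$ is the line graph of an $s$-regular graph $\RR$ on $p$ vertices, so $n=ps/2$ and $\G$ has degree $2s-2$. The matrix $A+2I$ has the simple eigenvalue $2s$, and its other eigenvalues are $\theta$ and $0$. With $\gamma=(2s-\theta)/n$, the parameters are
\[
\begin{array}{lllll}
\G=T_{s+1}: & \RR=K_{s+1}, & p=s+1, & \theta=s-1, & \gamma=2/s,\\
\G=H(2,s): & \RR=K_{s,s}, & p=2s, & \theta=s, & \gamma=1/s.
\end{array}
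\]
For these graphs $\C_0$ has a short description.

\begin{lemma}\label{LemSet}
A matrix $X$ lies in $\C_0$ if and only if $Y=X+2I$ satisfies
\[
\trace(Y)=2n,\qquad Y\one=2s\one,\qquad 0\preceq Y\preceq\theta I+\gamma J .
\]
\end{lemma}
\begin{proof}
Membership in $\SH(\G)$ means that the spectrum of $Y$ is majorized by that of $A+2I$. This gives $\trace(Y)=2n$, $Y\succeq0$, $\lambda_1(Y)\le2s$ and $\lambda_1(Y)+\lambda_2(Y)\le2s+\theta$. If also $\one^TY\one=2sn$, then $Y\one=2s\one$, and hence $\lambda_2(Y)\le\theta$. Conversely, a vector in $[0,\theta]^{n-1}$ is majorized by any vector in $\{0,\theta\}^{n-1}$ with the same sum.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{ThmTri}
Let $\G=T_{s+1}$ with $s\ge8$. Then
\[
\gap(\G;\C_0)=\Theta(n^{1/2}),\qquad \gap(\G;\C_1)=\Theta(1).
\]
\end{theorem}

\begin{theorem}\label{ThmLat}
Let $\G=H(2,s)$ with $s\ge5$. Then
\[
\gap(\G;\C_0)=\Theta(n^{3/8}),\qquad\gap(\G;\C_1)=\Theta(n^{3/8}),\qquad\gap(\G;\C_2)=\Theta(1).
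\]
\end{theorem}

The set $\C_2$ is admissible in Theorem~\ref{ThmLat} because the common neighbors of two adjacent vertices of $H(2,s)$ form a clique. In the two bounded cases the proofs are constructive. They turn any feasible point of \eqref{P}, in polynomial time, into an edit path whose length is at most a constant times the objective value.

\subsection{Consequences for Other Invariants and Graph Families}

\paragraph{Maximum cut and stability number} The other constraints studied in \cite{CC} are $g(X)\le g(A)$ and $f(X)\ge f(A)$, where
\begin{align*}
g(X)&=\max\{\tfrac14\ip{X}{J-W}\ :\ W\succeq0,\ W_{uu}=1\},\\
f(X)&=\min\{\ip{I+X}{W}\ :\ W\succeq0,\ W_{uv}\ge0,\ \ip{J}{W}=1\}.
\end{align*}
For our two families, both hold throughout $\C_1$. Indeed, $X\succeq-2I$ gives $g(X)\le sn/2$, and $A$ attains this value at a multiple of the projection onto its $(-2)$-eigenspace. Also $I+X\ge Y/2$ entrywise and $Y\succeq\frac{2s}{n}J$, so $f(X)\ge s/n$, and $A$ attains this value at a multiple of $(\theta-2)I+J-A$. The gap for lattice graphs is therefore $\Theta(n^{3/8})$ even when these constraints are added to $\C_1$.

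\paragraph{Kneser graphs} For a regular graph, $\C_0$ is the convex hull of the matrices cospectral with $A$ that have $\one$ as a top eigenvector. Hence $X\mapsto J-I-X$ carries $\C_0$ and $\C_1$ to the corresponding sets for the complement. Theorem~\ref{ThmTri} thus holds as stated for the Kneser graphs $K(s+1,2)$.

\paragraph{Johnson graphs} For $3\le\ell\le k-3$, the Johnson graph $J(k,\ell)$ is cospectral with a nonisomorphic graph \cite{vDHKS}, so the gap of $\C_1$ is infinite. Theorem~\ref{ThmTri}, which concerns $J(k,2)$, cannot extend to these graphs.

\section{Proofs of Results from Section~\ref{SecResults}}\label{SecProofs}

It suffices to prove both theorems for $s$ larger than an absolute constant. To see this, suppose that \eqref{P} has value zero. Then $B\in\C_0$ and $\norm{B}_F=\norm{A}_F$, so $B$ is cospectral with $A$ by strict convexity. In the stated ranges this forces $\G'\cong\G$. Hence every gap in the theorems is finite, and finitely many values of $s$ can be absorbed into the constants. We assume from now on that $s$ is large.

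\subsection{Constructing a Root}

Fix a graph $\G'$ and any $X\in\C_0$, and put $Y=X+2I$ and $L=\norm{X-B}_1$. By Lemma~\ref{LemSet},
\begin{equation}\label{EqDegree}
\big|\,|\Gamma(u)|-(2s-2)\big|\le\norm{X_u-B_u}_1\qquad\text{for every }u.
\end{equation}

\begin{definition}
A \emph{root} of $X$ is a loopless multigraph $\M$ whose edge set is a subset $U\subseteq\{1,\dots,n\}$, such that
\[
|X_{uv}-j_{uv}|\le\tfrac1{10}\qquad\text{for all distinct }u,v\in U,
\]
where $j_{uv}\in\{0,1,2\}$ is the number of endpoints shared by $u$ and $v$. Its \emph{defect} is $h=n-|U|$.
\end{definition}

We call the vertices of $\M$ \emph{points}. Deleting edges from a root leaves a root. We write $N$ for the incidence matrix of $\M$, with one row for each point and with zero columns outside $U$. The first lemma shows that each unit of defect costs $O(s)$.

\begin{lemma}\label{LemCost}
A root with defect $h$ satisfies $\norm{Y-N^TN}_1\le5L+4sh$. If the root is isomorphic to a subgraph of $\RR$, then $\ged(\G,\G')\le2L+4sh$.
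\end{lemma}

The second lemma is the rounding step common to all our upper bounds.

\begin{lemma}\label{LemRoot}
The matrix $X$ has a root with $p$ points, maximum degree at most $s$, and defect $O(L/s)$.
\end{lemma}

For lattice graphs we must then make the root bipartite. Let $A_\M$ be its adjacency matrix, counting multiplicities, and let $S=J-2A_\M$. The root is a complete bipartite graph exactly when $S=\sigma\sigma^T$ for a sign vector $\sigma$. The next two lemmas show that $S$ is almost positive semidefinite, and that this brings it close to some $\sigma\sigma^T$.

\begin{lemma}\label{LemShift}
Let $\G=H(2,s)$ and let $\M$ be the root from Lemma~\ref{LemRoot}. There is a nonnegative diagonal matrix $D$ with $S+D\succeq0$ and $\trace(D)=O(L/s)$.
\end{lemma}

\begin{lemma}\label{LemBipartite}
Let $S\in\mathbb{S}^p$ have unit diagonal and nonnegative row sums, and let its entries be odd integers not exceeding $1$. If $S+D\succeq0$ for a nonnegative diagonal matrix $D$, then some $\sigma\in\{\pm1\}^p$ satisfies
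\[
\norm{S-\sigma\sigma^T}_1=O\big(p^{3/4}\,\trace(D)\big).
\]
\end{lemma}

For the lower bounds we go in the opposite direction, from a multigraph to a feasible point.

\begin{lemma}\label{LemFeasible}
Let $\M$ be an $s$-regular loopless multigraph on $p$ points with incidence matrix $N$, and suppose that $\lambda_2(A_\M)\le\beta$ for some $\beta\ge1$. Then some $X'\in\C_0$ satisfies $\norm{X'+2I-N^TN}_1=O(\beta s^2)$. If $\M$ is simple, we may take $X'\in\C_1$.
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Lemma~\ref{LemCost}}

For distinct $u,v\in U$, the integer nearest to $X_{uv}$ is $j_{uv}$, so $|X_{uv}-j_{uv}|\le|X_{uv}-B_{uv}|$. Also $|Y_{uu}-2|=|X_{uu}-B_{uu}|$. The entries of $Y-N^TN$ in $U\times U$ therefore contribute at most $L$. By \eqref{EqDegree} we have $\norm{Y_u}_1\le2s+2\norm{X_u-B_u}_1$, so the other rows and columns contribute at most $4sh+4L$.

If $\M$ is a subgraph of $\RR$, match each $u\in U$ with the corresponding vertex of $\G$, and match the other vertices arbitrarily. Since $|B_{uv}-j_{uv}|\le2|X_{uv}-B_{uv}|$, at most $L$ edits lie inside $U$. The remaining edits number at most $\sum_{u\notin U}(|\Gamma(u)|+2s)\le4sh+L$. \qed

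\subsubsection{Proof of Lemma~\ref{LemRoot}}

Let $\eta>0$ be a small absolute constant, to be fixed in Step 3, and let $s$ be large in terms of $\eta$. Until then, implied constants do not depend on $\eta$. Put $W=\theta I+\gamma J-Y\succeq0$.

\paragraph{Step 1: entries of $Y$ count common neighbors.}
The matrices $Y$ and $W$ are positive semidefinite and commute, so
\[
Z=YW=\theta Y+2s\gamma J-Y^2\succeq0 .
\]
Since $Z=0$ when $X=A$, and $\trace(X)=0$, we have
\[
\trace(Z)=\norm{A}_F^2-\norm{X}_F^2=\sum_{u,v}X_{uv}(1-X_{uv}).
\]
For real $x$ and $b\in\{0,1\}$ we have $x(1-x)+(x-b)^2=(x-b)(1-2b)\le|x-b|$. Hence $\trace(Z)+\norm{X-B}_F^2\le L$, and the nonnegative numbers
\[
\epsilon_u=Z_{uu}+\norm{X_u-B_u}_2^2+\norm{X_u-B_u}_1
\]
sum to at most $2L$. Call $u$ \emph{good} if $\epsilon_u\le\eta^2s$.

A good vertex has $|\Gamma(u)|=(2+O(\eta))s$ and $\norm{Y_u-B_u}_2\le\eta\sqrt s+2$. For good $u,v$ it follows that $\ip{Y_u}{Y_v}=\ip{B_u}{B_v}+O(\eta s)$. Moreover $|Z_{uv}|\le\sqrt{Z_{uu}Z_{vv}}\le\eta^2s$ and $2s\gamma\le4$. The definition of $Z$ now gives
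\begin{equation}\label{EqCodegree}
|\Gamma(u)\cap\Gamma(v)|=(X_{uv}+O(\eta))\,s\qquad\text{for all distinct good }u,v .
\end{equation}

Call $u$ \emph{solid} if it is good and all but at most $\eta s$ of its neighbors are good. At most $2L/(\eta^2s)$ vertices are not good, and by \eqref{EqDegree} their degrees sum to $O(L/\eta^2)$. Thus only $O(L/(\eta^3s))$ vertices are not solid.

\paragraph{Step 2: a solid vertex sees two near-cliques.}
Let $u$ be solid, and let $V_u$ be the set of its good neighbors $v$ with $|X_{uv}-1|\le\eta$. Then $|\Gamma(u)\setminus V_u|\le2\eta s$. For $v\in V_u$ put $C_v=V_u\setminus\Gamma(v)$. By \eqref{EqCodegree}, both $\Gamma(v)\cap V_u$ and $C_v$ have size $(1+O(\eta))s$.

Since $v$ is good, all but $O(\eta s)$ vertices $w\in C_v$ satisfy $w\ne v$ and $|X_{vw}|\le\eta$. For such $w$, equation \eqref{EqCodegree} shows that all but $O(\eta s)$ elements of $\Gamma(w)\cap V_u$ lie in $C_v$. Comparing sizes gives
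\[
|C_v\cap C_w|=|C_v\setminus\Gamma(w)|=O(\eta s).
\]
Consequently every $C_v$ is a \emph{near-clique}: a set of $(1+O(\eta))s$ good vertices containing $O(\eta s^2)$ nonadjacent pairs. Choose one $v$ and one such $w$, and assign $C_v$ and $C_w$ to $u$. Up to $O(\eta s)$ vertices, these two sets partition $\Gamma(u)$.

\paragraph{Step 3: near-cliques are almost equal or almost disjoint.}
Let $C,C'$ be near-cliques with indicator vectors $x,x'$, and put $t=|C\cap C'|/s$. Their vertices are good, so $x^TYx'=x^TBx'+O(\eta s^2)$. Therefore
\[
x^TWx'=ts^2-x^TBx'+O(\eta s^2).
\]
When $C=C'$ this reads $x^TWx=O(\eta s^2)$. Since $W\succeq0$, the Cauchy-Schwarz inequality gives $x^TWx'=O(\eta s^2)$ in general.

On the other hand, $(2t-t^2+O(\eta))s^2$ pairs in $C\times C'$ have a coordinate in $C\cap C'$. Each of them lies inside $C$ or inside $C'$, so all but $O(\eta s^2)$ are edges of $\G'$. Hence $t\ge2t-t^2-O(\eta)$. As $0\le t\le1+O(\eta)$, either $t=O(\eta)$ or $t=1+O(\eta)$.

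For small $\eta$, the relation $|C\cap C'|\ge s/2$ is thus an equivalence relation on the assigned sets. Take its classes as points, and regard each solid vertex as an edge joining the two distinct classes of its assigned sets. Distinct solid vertices then satisfy $|\Gamma(u)\cap\Gamma(v)|=(j_{uv}+O(\eta))s$, so $|X_{uv}-j_{uv}|=O(\eta)$ by \eqref{EqCodegree}. Fixing $\eta$ small enough, we obtain a root with defect $O(L/s)$.

\paragraph{Step 4: trimming the root.}
Let $d_a$ be the degree of point $a$, and let $x_a$ be the indicator vector of the edges at $a$. We have $\norm{Nx_a}_2^2\ge d_a^2+d_a$ and $x_a^TYx_a\le\theta d_a+\gamma d_a^2$. In both families $\theta-1=(1-\gamma)s$, so
\[
x_a^T(N^TN-Y)x_a\ge(1-\gamma)\,d_a(d_a-s).
\]
Sum over the points with $d_a>s$. Each entry of $N^TN-Y$ is used at most twice, so Lemma~\ref{LemCost} gives $\sum_a\max(d_a-s,0)=O(L/s)$. Deleting at most this many edges makes every degree at most $s$.

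The new root still has defect $O(L/s)$. Its degrees satisfy $\sum_ad_a\le2n=ps$, and therefore
\begin{equation}\label{EqDeficit}
\sum_ad_a(s-d_a)\le\one^T(Y-N^TN)\one=O(L).
\end{equation}
Order the points by decreasing degree, adding isolated points if there are fewer than $p$. Put $r=\sum_{a>p}d_a$, so that $r\le\sum_{a\le p}(s-d_a)$. If $d_p\ge s/2$, the terms of \eqref{EqDeficit} with $a\le p$ sum to at least $sr/2$. If $d_p<s/2$, the terms with $a>p$ do. Hence $r=O(L/s)$, and we delete all points after the first $p$. \qed

\subsubsection{Proof of Lemma~\ref{LemShift}}

Let $d=N\one$ be the degree vector and $\delta=s\one-d\ge0$, so that $\norm{\delta}_1=2h=O(L/s)$. Put $M=NN^T=\diag(d)+A_\M$ and
\[
\Delta=M-sI-\tfrac12J=-\tfrac12S-\diag(\delta).
\]
Using $\Delta\one=-2\delta$ and $J^2=2sJ$, we expand
\[
M^2-sM-\tfrac1sdd^T=s\Delta+\Delta^2-\tfrac1s\delta\delta^T=s\Delta+\Delta\big(I-\tfrac1{4s}J\big)\Delta\succeq s\Delta .
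\]
Let $Q\succeq0$ be any $p\times p$ matrix with diagonal entries at most $1$. Then $N^TQN$ is positive semidefinite, with entries at most $4$ in magnitude. Lemmas~\ref{LemCost} and~\ref{LemSet} give
\[
\ip{Q}{M^2}=\ip{N^TQN}{N^TN}\le\ip{N^TQN}{Y}+O(L)\le\ip{Q}{sM+\tfrac1sdd^T}+O(L).
\]
Thus $\ip{Q}{\Delta}\le O(L/s)$, and so $-\ip{Q}{S}\le2\ip{Q}{\Delta}+2\norm{\delta}_1\le O(L/s)$. By semidefinite duality, the maximum of $-\ip{Q}{S}$ over such $Q$ is the least trace of a nonnegative diagonal $D$ with $S+D\succeq0$. Both programs are strictly feasible. \qed

\subsubsection{Proof of Lemma~\ref{LemBipartite}}

We begin with an inequality for Gram matrices, in the spirit of the projection method of \cite{Balla}. \emph{If $K\in\mathbb{S}^m$ is positive semidefinite and $\norm{K}_F\ge m$, then some $x\in\mathbb{R}^m$ satisfies}
\begin{equation}\label{EqGram}
\norm{K-xx^T}_F^2\le2\norm{K\circ K-J}_F^2 .
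\end{equation}
To prove it, write $K=\sum_ix_ix_i^T$ with orthogonal vectors $x_i$, and let $\kappa_i=\norm{x_i}_2^2$ with $\kappa_1$ largest. Put $\Pi=I-J/m$ and $z_{ij}=\Pi(x_i\circ x_j)$. Then $\Pi(K\circ K-J)\Pi=\sum_{i,j}z_{ij}z_{ij}^T$, so
\[
\norm{K\circ K-J}_F^2\ge\sum_{i,j,k,l}\ip{z_{ij}}{z_{kl}}^2\ge\sum_{i\ne j}\big(\ip{z_{ij}}{z_{ij}}^2+\ip{z_{ii}}{z_{jj}}^2\big).
\]
For $i\ne j$ the vector $x_i\circ x_j$ is orthogonal to $\one$, which gives $\ip{z_{ij}}{z_{ij}}-\ip{z_{ii}}{z_{jj}}=\kappa_i\kappa_j/m$. The last sum is therefore at least
\[
\frac1{2m^2}\sum_{i\ne j}\kappa_i^2\kappa_j^2\ge\frac{\norm{K}_F^2}{2m^2}\big(\norm{K}_F^2-\kappa_1^2\big)\ge\tfrac12\norm{K-x_1x_1^T}_F^2 .
\]
This proves \eqref{EqGram}.

Now put $\tau=\trace(D)$ and $\lambda=p^{1/4}$. Each row of $S$ has $\ell_1$ norm at most $2p$, since its entries are at most $1$ and its sum is nonnegative. If $\tau\ge p^{5/4}/5$, any $\sigma$ will do. Otherwise discard the indices with $D_{aa}>\lambda$. There are at most $\tau/\lambda\le p/5$ of them, and for any $\sigma$ their rows and columns contribute at most $6p^{3/4}\tau$ to $\norm{S-\sigma\sigma^T}_1$.

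Let $K$ be the principal submatrix of $S+D$ on the remaining $m\ge4p/5$ indices. It is positive semidefinite, so $1\le|K_{ab}|\le2\lambda$. The matrix $E=K\circ K-J$ is entrywise nonnegative, and $E_{aa}\le3\lambda D_{aa}$. We next bound its off-diagonal entries, which come from multiple edges.

Each row of $K$ has average at least $-(p/5)/m\ge-1/4$, and the average of all its entries is at most $1+\tau/m^2\le3/2$. Hence $(\Pi K\Pi)_{ab}\le K_{ab}+2$. By the Schur product theorem,
\[
0\le\ip{\Pi K\Pi}{K\circ K}=\ip{\Pi K\Pi}{E}\le\sum_{a,b}(K_{ab}+2)E_{ab}.
\]
If $a\ne b$ and $E_{ab}\ne0$, then $K_{ab}\le-3$, so $K_{ab}+2\le-|K_{ab}|/3$. It follows that
\[
\sum_{a\ne b}|K_{ab}|E_{ab}\le3\sum_a(K_{aa}+2)E_{aa}\le36\lambda^2\tau .
\]
Since $E_{ab}\le2\lambda|K_{ab}|$, we conclude that $\norm{E}_F^2\le72\lambda^3\tau+9\lambda^3\tau=81p^{3/4}\tau$.

Take $x$ from \eqref{EqGram}, and choose signs with $\sigma_ax_a\ge0$ on the remaining indices. Consider two distinct remaining indices $a,b$. If $S_{ab}=-\sigma_a\sigma_b$, then $|K_{ab}-x_ax_b|\ge1$. If $S_{ab}\le-3$, then $|S_{ab}-\sigma_a\sigma_b|\le E_{ab}^2$. In every case
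\[
|S_{ab}-\sigma_a\sigma_b|\le2(K_{ab}-x_ax_b)^2+E_{ab}^2 ,
\]
and these terms sum to at most $5\norm{E}_F^2=O(p^{3/4}\tau)$. \qed

\subsubsection{Proof of Lemma~\ref{LemFeasible}}

Both $N^TN-2I$ and $\bar X=\frac{2s-2}{n-1}(J-I)$ have zero diagonal, nonnegative entries and row sums $2s-2$. Since $NN^T=sI+A_\M$, their eigenvalues on $\one^\perp$ lie in $[-2,s+\beta-2]$ and $[-1,0]$ respectively. Put
\[
X'=(1-t)(N^TN-2I)+t\bar X,\qquad t=\frac{\beta+1}{s+\beta-2}.
\]
The eigenvalues of $X'$ on $\one^\perp$ lie in $[-2,s-3]$, so $X'\in\C_0$ by Lemma~\ref{LemSet}. Its distance from $N^TN-2I$ is at most $4tsn=O(\beta s^2)$. If $\M$ is simple, the entries of $X'$ lie in $[0,1]$. \qed

\subsubsection{Proof of Theorem~\ref{ThmTri}}

\paragraph{Upper bounds.} Let $X$ be optimal in \eqref{P}, so that the optimal value is $L/2$. Take the root on $s+1$ points given by Lemma~\ref{LemRoot}. Two parallel edges $u,v$ have $X_{uv}\ge1.9$. If $X\in\C_1$ there are no such edges, so the root is a subgraph of $K_{s+1}$. Lemma~\ref{LemCost} then gives $\ged(\G,\G')=O(L)$.

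If $X\in\C_0$, every edge $u$ that has a parallel edge satisfies $\norm{X_u-B_u}_1\ge0.9$. Deleting these edges leaves a simple root with defect $O(L)$. Hence $\ged(\G,\G')=O(sL)=O(n^{1/2}L)$.

\paragraph{Lower bound.} Let $\sigma\in\{0,\pm1\}^p$ have $\lfloor p/2\rfloor$ entries equal to $1$ and as many equal to $-1$. Let $P$ be a symmetric permutation matrix with $P\sigma=-\sigma$. Then
\[
A_\M=J-\sigma\sigma^T-P
\]
defines a loopless $s$-regular multigraph with $\lambda_2(A_\M)\le1$. Its edge multiplicities are at most two, and it has $\Omega(s^2)$ double edges. Let $\G'$ be the simple graph on its edges in which two edges are adjacent when they meet. We have $\norm{N^TN-2I-B}_1\le n$, so Lemma~\ref{LemFeasible} gives $\ged_{LB}(\G,\G';\C_0)=O(s^2)$.

The double edges give $\Omega(s^2)$ disjoint pairs $\{u,v\}$ in $\G'$ such that every other vertex is adjacent to both or to neither. For any two vertices of $T_{s+1}$, at least $2(s-2)$ other vertices are adjacent to exactly one. Every edit path therefore has at least $2(s-2)$ edits meeting each pair, and each edit meets at most two pairs. Thus $\ged(\G,\G')=\Omega(s^3)$, and the gap of $\C_0$ is $\Omega(s)=\Omega(n^{1/2})$. \qed

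\subsubsection{Proof of Theorem~\ref{ThmLat}}

Since $\C_1\subseteq\C_0$, we need an upper bound for $\C_0$, a lower bound for $\C_1$, and an upper bound for $\C_2$. For the upper bounds, let $X$ be optimal in \eqref{P}, and take the root $\M$ on $2s$ points with defect $h=O(L/s)$ given by Lemma~\ref{LemRoot}.

\paragraph{Upper bound for $\C_0$.} The row sums of $S=J-2A_\M$ are $2(s-d_a)\ge0$, and they add up to $4h$. Lemmas~\ref{LemShift} and~\ref{LemBipartite} give a sign vector $\sigma$ with
\[
r:=\norm{S-\sigma\sigma^T}_1=O(s^{-1/4}L).
\]
Deleting at most $r/4$ edges makes $\M$ a simple bipartite graph with sides given by $\sigma$. The larger side has $s+|\sigma^T\one|/2$ points, and
\[
2s\,|\sigma^T\one|=\norm{\sigma\sigma^T\one}_1\le4h+r .
\]
Move the excess points to the other side and delete their edges, of which there are at most $h+r/4$. The result is a subgraph of $K_{s,s}$ with defect at most $2h+r/2$. Lemma~\ref{LemCost} gives $\ged(\G,\G')=O(s^{3/4}L)=O(n^{3/8}L)$.

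\paragraph{Upper bound for $\C_2$.} The root is simple because $X_{uv}\le1$. We may assume that $h\le s^2/2$, as otherwise $\ged(\G,\G')=O(L)$ by Lemma~\ref{LemCost} applied to the root with no edges. We use the maximum degree argument from the stability theory of Tur\'an's theorem \cite{Furedi}.

A point $a$ of maximum degree has $d_a\ge s-h/s\ge3$. Suppose that it lies in a triangle with edges $u=ab$, $v=ac$ and $w=bc$, and let $z$ be a third edge at $a$. Then the left side of the inequality defining $\C_2$ is at least $5\cdot0.9-0.1>4$, which is impossible. So the neighbors of $a$ form a stable set, and at least $sd_a-2h\ge s^2-3h$ edges leave this set. Enlarging it to $s$ points adds at most $h/s$ points and loses at most $h$ of these edges. We obtain a subgraph of $K_{s,s}$ with defect at most $4h$, and Lemma~\ref{LemCost} gives $\ged(\G,\G')=O(L)$.

\paragraph{Lower bound for $\C_1$.} The root we use is a variant of the graphs obtained from de Caen's construction \cite{deCaen,RST}. It rests on the following fact \cite{CCKS}: if $q\ge4$ is a power of $4$, then $\mathbb{R}^q$ has $q/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm q^{-1/2}$.

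Take the least such $q$ with $q^2\ge2s$, so that $q=O(\sqrt s)$. Choose $s$ vectors from $q/2$ of the bases. Their Gram matrix $G$ satisfies $0\preceq G\preceq\frac q2I$. Let $F_{ab}=1$ if vectors $a$ and $b$ lie in the same basis, including $a=b$, and let $F_{ab}=0$ otherwise. Then $0\preceq F\preceq qI$. The matrix $S_0=\sqrt q\,(G-I)+F$ has entries $\pm1$, unit diagonal, and eigenvalues between $-\sqrt q$ and $q^{3/2}$. Define
\[
A_\M=\frac12\left[J-\begin{pmatrix}S_0&-S_0\\-S_0&S_0\end{pmatrix}\right].
\]
This is a simple $s$-regular graph on $2s$ points. Its eigenvalues on $\one^\perp$ are zero or eigenvalues of $-S_0$, so they lie between $-O(s^{3/4})$ and $O(s^{1/4})$. Let $\G'$ be its line graph. Lemma~\ref{LemFeasible} gives $\ged_{LB}(\G,\G';\C_1)=O(s^{9/4})$.

The squares of the eigenvalues of $A_\M$ on $\one^\perp$ sum to $s^2$. Hence $\trace(A_\M^3)\ge s^3-O(s^{11/4})$, and $\M$ has $\Omega(s^3)$ triangles. It therefore has $\Omega(s^4)$ subgraphs consisting of a triangle with a pendant edge. The four edges of such a subgraph induce a diamond in $\G'$, so every edit path changes one of their six pairs. Two edges of $\M$ cover at least three points, so they lie together in only $O(s)$ of these subgraphs. Thus $\ged(\G,\G')=\Omega(s^3)$, and the gap of $\C_1$ is $\Omega(s^{3/4})=\Omega(n^{3/8})$. \qed

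\begin{remark}
It is proposed in \cite{CC} to solve the relaxation again with the two graphs exchanged and to keep the larger value. With the Schur-Horn orbitope this does not help on either of our examples. In both, $B-(N^TN-2I)$ has trace zero and spectral norm at most one. Let $\mathcal V$ be a $p$-dimensional space containing the range of $N^T$, and average the conjugates of $B$ by the orthogonal maps that preserve $\mathbb{R}\one$ and $\mathcal V$. The result lies in $\SH(\G')$. Its eigenvalues are $2s+O(1)$, $s+O(1)$ and $-2+O(1/s)$, with multiplicities $1$, $p-1$ and $n-p$. They majorize the spectrum of $(1-c/s)A$ for a large enough constant $c$, so $\ged_{LB}(\G',\G;\SH(\G'))=O(s^2)$.
\end{remark}

\section{Discussion}

For triangular and lattice graphs, the Schur-Horn relaxation with the edge count recognizes line graphs of multigraphs at the cost of a constant factor. The polynomial losses arise only in identifying the root. In each family a short list of linear inequalities removes them: $O(n^2)$ to exclude parallel edges for triangular graphs, and $O(n^4)$ to exclude triangles as well for lattice graphs.

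Several questions remain. Our constants are not optimized, and it would be useful to know the limiting value of $\gap(T_k;\C_1)$. Our upper bounds use the edge count as a constraint, and we have not shown that they hold for the larger of the two plain Schur-Horn bounds. For strongly regular graphs that come from Latin squares or Steiner systems, cospectral mates typically make the gap infinite. There one can still ask whether the relaxation approximates the distance to the nearest graph with the given spectrum. Following our approach, this would require completing a nearly full partial design with few changes.

\end{document}
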